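\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\bar 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title[Optimal failure probability for the regularized Laplacian]{On the Optimal Failure Probability in the Concentration of the Laplacian Matrix of Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G(n,p)$ have expected degree $d$, where $(\log n)^2\ll d\ll n$. Its $\tau$-regularized Laplacian typically lies at spectral distance about $2\sqrt d/(d+\tau)$ from the Laplacian of the expected graph. First, we find the exact exponent of the probability that the constant $2$ is exceeded by a fixed amount. There are five regimes, which cover all $\tau\ge0$ apart from some boundary values. In the regime containing $\tau=d$ we assume $d\gg(\log n)^4$. The exponents are attained by five examples: a pendant vertex, an isolated clique, twin vertices, a planted clique and a hub. They show how far the failure probabilities of Chen, Hu and Li can be improved for this model. Second, for $d\gg(\log n)^4$, we show that $1$ is the only limiting ratio $\tau/d$ that gives the best exponent at every level. Finally, for three ranges of $\tau$, we find the exponents that hold uniformly along the Erd\H{o}s--R\'enyi process, including the one for the concentration of the norm of the unregularized Laplacian around $1$.
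\end{abstract}

\maketitle

\section{Introduction}

The Erd\H{o}s--R\'enyi graph $G(n,p)$ joins each pair of $n$ vertices independently with probability $p$. All values of $p$ can be realized together. Take independent uniform variables $U_{ij}$ on $[0,1]$ for $i<j$, and join $i$ to $j$ when $U_{ij}<p$. Let $A=A_p$ be the adjacency matrix, $d_i$ the degree of vertex $i$, and $d=(n-1)p$ the expected degree. For $\tau\ge0$, the regularized Laplacian is
\[
\LL(A_\tau)=I-D_\tau^{-1/2}A_\tau D_\tau^{-1/2},\qquad A_\tau=A+\frac\tau n\one\one^\top,\qquad D_\tau=\operatorname{diag}(d_i+\tau),
\]
where $\one$ is the all-ones vector and $0^{-1/2}:=0$. The matrix $\LL(\EE A_\tau)$ is formed in the same way from $\EE A$.

For the adjacency matrix, both the typical behavior and the tails are well studied. Its norm has dimension-free concentration \cite{AKV}, which holds uniformly along the process \cite{LMZ}. The norm of $A-\EE A$ is about $2\sqrt d$ when $\log n\ll d\ll n$ \cite{BBK}, and vertices of large degree create outliers at known locations \cite{ADK,TY}. Large deviations of extreme eigenvalues were found in \cite{BBG,BG}. The result closest to ours is due to Augeri and Basak \cite[Theorem 1.9]{AB}. For $\log n\ll d\ll n$ and $x>2$, they proved
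\begin{equation}\label{eq:AB}
-\log\PP\{\lambda_{\max}(A-\EE A)\ge x\sqrt d\}\sim d\,h(x/m(x)),
\end{equation}
where $h(t)=t\log t-t+1$ and $m(x)=(x-\sqrt{x^2-4})/2$.

Less is known about the tails of the normalized Laplacian. Concentration was established in \cite{O}, and for sparse regularized graphs by Le, Levina and Vershynin \cite{LLV}. For $\tau=0$, Hoffman, Kahle and Paquette \cite{HKP} placed the nontrivial eigenvalues of the giant component within $C_\eps/\sqrt d$ of $1$, with failure probability at most $C_\eps(ne^{-(2-\eps)d}+e^{-d^{1/4}\log n})$. They also identified neighboring vertices of low degree as an obstruction. The large deviation principle in \cite{HHM} concerns the unnormalized Laplacian of dense graphs. Our starting point is the following pair of bounds.

\begin{theorem}[Chen, Hu and Li {\cite[Theorems 2.1 and 3.3]{CHL}}]\label{thm:CHL}
For independent edges with probabilities $p_{ij}\le d_*/n$, and for $\tau>0$ and $r\ge1$,
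\[
\PP\Big\{\|\LL(A_\tau)-\LL(\EE A_\tau)\|\ge\frac{Cr^2}{\sqrt\tau}\Big(1+\frac{d_*}\tau\Big)^{1/2}\Big\}\le e^{-r}.
\]
For $0<\alpha<1/2$ and $np_0\ge(\log n)^{1/\alpha}$, outside an event of probability $C_\alpha e^{-c_\alpha(np_0)^\alpha}$, all $p\in[p_0,1]$ satisfy $\big|\|\LL(A_p)\|-1\big|\le C_\alpha(np)^{-\min\{1/2,\,1-2\alpha\}}$.
\end{theorem}

At the scale $d^{-1/2}$, the first bound gives only a constant failure probability, and the second gives $e^{-c(np_0)^{1/4}}$. Remark 3.4 of \cite{CHL} also asks how regularization affects uniform concentration. We determine how small these failure probabilities really are for $G(n,p)$. The quantity we study is
\[
X=X_p=\frac{d+\tau}{\sqrt d}\,\|\LL(A_\tau)-\LL(\EE A_\tau)\|,
\]
whose typical value is $2$ (Remark \ref{rem:typical}).

In Section 2, Theorem \ref{thm:main} gives the asymptotics of $-\log\PP\{X>x\}$ for fixed $x>2$ and $(\log n)^2\ll d\ll n$. It excludes some boundary values of the parameters, and one of its five regimes needs $d\gg(\log n)^4$. The exponent is not monotone in $\tau$. It is at most $(2+o(1))d$ when $\tau\ll\sqrt d$, it reaches the order $d\log(1/p)$ at $\tau=d$, and it returns to the order $d$ for large $\tau$. Formula \eqref{eq:AB} corresponds to the end $\tau/d\to\infty$. Our upper bounds are for the homogeneous model only. The examples also limit any inequality for a class of models that contains $G(n,p)$.

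From \cite{AB} we borrow the plan of separating the large coordinates of an extremal vector, treating the flat remainder by concentration, and eliminating it through the resolvent. Hubs and cliques (with heavy edge weights) appear there too. The new points are the role of low degrees, the estimates at speed $d\log(1/p)$, and the solution of the resulting extremal problems.

In Section 3 we take the supremum over $p\in[p_0,1]$, where $(\log n)^2\ll np_0\ll n$. Theorem \ref{thm:unif} gives the exponent in three ranges of $\tau$. In one of them, failure can be exponentially more likely at a later time than at $p_0$. Theorem \ref{thm:norm} gives the optimal form of the second bound in Theorem \ref{thm:CHL}.

We use the following notation. Put $\ell=\log(1/p)$ and $W=A-\EE A$. For $x>2$, put
\[
\kappa=\kappa(x)=x/m(x)=1+m(x)^{-2}.
\]
This function increases from $2$ to $\infty$, and $x=\kappa/\sqrt{\kappa-1}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and
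\[
\|f\|_*^2=\frac1{d+\tau}\sum_i(d_i+\tau)f_i^2 .
\]
Subscripts that are sets denote restrictions, and restricted vectors are extended by zero. We write $\deg_U(v)$ for the number of neighbors of $v$ in $U$. Both $p$ and $\tau$ may depend on $n$, and $n$ is always large. Positive constants $c,C$ may change from line to line and may depend on the fixed parameters, but $C$ in an expression $C\eps$ does not depend on $\eps$.

\section{Main result}

\subsection{The exact tail exponent for the regularized Laplacian matrix}

\begin{theorem}\label{thm:main}
Let $(\log n)^2\ll d\ll n$, fix $x>2$, and put $\kappa=\kappa(x)$ and $R=-\log\PP\{X>x\}$.
\begin{enumerate}
\item[(i)] If $\tau\to\tau_0\in[0,\infty]$ and $\tau\ll\sqrt d$, then
\[
R\sim d\Big[1+h\Big(\frac1{\kappa(1+\tau_0)}\Big)\Big],
\]
which is $2d$ for $\tau_0=\infty$.
\item[(ii)] If $\tau/\sqrt d\to s\in(0,\infty]$, $\tau\ll d/\ell$, and neither $\kappa$ nor $xs$ is an integer, then
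\[
R\sim d\min\{1+\lceil xs\rceil,\ \lceil\kappa\rceil\}.
\]
\item[(iii)] If $\tau\ell/d\to\sigma\in(0,\infty)$, then
\[
R\sim d\min_{k\in\mathbb N,\ k>\kappa}\Big\{k+\sigma\kappa\,\frac{k-1}{k-\kappa}\Big\}.
\]
\item[(iv)] If $\tau\gg d/\ell$, $\tau/d\to\gamma\in[0,\kappa-1)$ and $d\gg(\log n)^4$, then
\[
R\sim d\,\ell\,\min\Big\{\frac{\kappa\tau}{d+\tau},\ \frac{\kappa-1}2\Big\}.
\]
\item[(v)] If $\tau/d\to\gamma\in(\kappa-1,\infty]$, then
\[
R\sim d\,h\Big(\frac{\kappa\gamma}{1+\gamma-\kappa}\Big),
\]
which is $d\,h(\kappa)$ for $\gamma=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (i) the failure is caused by a pendant vertex whose neighbor has small degree, or by an isolated edge when $\tau_0=\infty$. In (ii) an isolated clique competes with twins, that is, vertices of low degree with the same neighborhood. Twins account for (iii), and compete with a planted clique in (iv). In (v) the cause is a single vertex of large degree.
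\end{remark}

We begin with five lemmas. The first is deterministic and removes the normalization. Given a set $S$ of vertices with complement $T$, let $M$ be the matrix equal to $W$ on $T\times T$ and to $A$ elsewhere.

\begin{lemma}\label{lem:lin}
Let $0<\eps<1/2$ and $d\ge\eps^{-2}$. Suppose that, for an absolute constant $C_0$,
\begin{gather}
\max_{i\in T}|d_i-d|\le\eps d,\qquad \Sigma:=\sum_{i\in S}(d+d_i)\le\eps^2\sqrt{nd},\label{eq:H1}\\
\sum_i\min\{(d_i-d)^2,d^2\}\le C_0nd,\qquad\Big|\sum_i(d_i-d)\Big|\le\eps n\sqrt d.\label{eq:H2}
\end{gather}
\begin{enumerate}
\item[(a)] Some $f$ with $\|f\|_*\le1$ satisfies $|f^\top Mf|\ge((1-C\eps)X-C\eps)\sqrt d$.
\item[(b)] If $\|f\|_*=1$ and $\one^\top f_T=0$, then $X\ge|f^\top Mf|/\sqrt d-C\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $\phi$, put $f=\sqrt{d+\tau}\,D_\tau^{-1/2}\phi$. Then $\|f\|_*\le1$ and $\|f_T\|^2\le2$. Every $f$ with $\|f\|_*=1$ arises in this way, apart from its values at isolated vertices when $\tau=0$, which play no role. Let
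\[
E=(d+\tau)\,\phi^\top\big(\LL(\EE A_\tau)-\LL(A_\tau)\big)\phi ,
\]
so that $\max_\phi|E|=X\sqrt d$. Write $a,a',b,b'$ for the sums of the coordinates of $f_T,f_S,\phi_T,\phi_S$. Direct expansion gives
\[
E=f^\top Mf+p\,[a^2-(b+b')^2]+\frac\tau n[(a+a')^2-(b+b')^2]+O(1).
\]
We have $|a|,|b|\le\sqrt{2n}$ and $|b'|\le\sqrt{|S|}$. For $i\in T$,
\[
\phi_i-f_i=(1+O(\eps))\frac{(d_i-d)f_i}{2(d+\tau)}.
\]
Hence, with $w=\sum_{i\in T}(d_i-d)f_i=O(\sqrt{nd})$,
\begin{equation}\label{eq:ba}
b-a=\frac{w+O(\eps\sqrt{nd})}{2(d+\tau)}.
\end{equation}

We next discard $a'$ and $b'$. By \eqref{eq:H1}, both $|S|/n$ and $p|S|$ are $O(\eps^2)$. Removing $b'$ from the first bracket therefore costs $O(p\sqrt{n|S|})=O(\eps\sqrt d)$. If $\tau>0$, then $\sqrt\tau|f_i|\le\sqrt{d+\tau}|\phi_i|$ and $|f_i-\phi_i|\le|f_i||d_i-d|/(d+\tau)$. So
\[
\sqrt\tau|a'-b'|\le\frac{\Sigma}{\sqrt{d+\tau}},\qquad\sqrt\tau(|a'|+|b'|)\le2\sqrt{(d+\tau)|S|}.
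\]
Removing $a',b'$ from the second bracket thus costs
\[
\frac\tau n\big|(a'-b')(a+b+a'+b')+(a-b)(a'+b')\big|\le \frac{C\Sigma}{\sqrt n}+C\sqrt{\frac{d|S|}n}=O(\eps\sqrt d).
\]
Since $p+\tau/n=(d+\tau+p)/n$, equation \eqref{eq:ba} now gives
\[
E=f^\top Mf-aw/n+O(\eps\sqrt d).
\]

For $i\in T$ we have $(M\one_T)_i=d_i-d-\deg_S(i)+p|S|$. For $i\in S$ we have $0\le(M\one_T)_i\le d_i$ and $d_i|f_i|\le d+d_i$. It follows that $\one_T^\top Mf=w+O(\Sigma)$ and $\one_T^\top M\one_T=O(\eps n\sqrt d)$. Thus the vector $f'=f-\frac a{2n}\one_T$ satisfies
\[
E=f'^\top Mf'+O(\eps\sqrt d).
\]
Also $\|f'_T\|\le\|f_T\|$, so $\|f'\|_*^2\le(1+\eps)/(1-\eps)$. This proves (a). If $a=0$, then $f'=f$, which proves (b).
\end{proof}

\begin{lemma}\label{lem:deg}
Let $d\gg\log n$, fix $\eps\in(0,1/2)$, and take $S=S_\eps:=\{i:|d_i-d|>\eps d\}$. Then $\PP\{\Sigma>t\}\le2e^{-ct}$ for all $t>0$. For a suitable absolute $C_0$, \eqref{eq:H2} fails with probability at most $e^{-cn}$.
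\end{lemma}

\begin{proof}
Each edge affects two degrees. Finner's inequality \cite{F} therefore gives $\EE\prod_iF(d_i)\le(\EE F(d_1)^2)^{n/2}$ for $F\ge0$. Bernstein's inequality gives $\PP\{|d_1-d|>t\}\le2e^{-t^2/(2d+t)}$. Consequently,
\[
\EE e^{2c(d+d_1)\mathbf 1_{1\in S}}\le1+e^{-c'd},\qquad\EE e^{2c_0\min\{(d_1-d)^2,d^2\}/d}\le2,
\]
with $c,c'>0$ depending on $\eps$ and $c_0>0$ absolute. Markov's inequality yields the bound on $\Sigma$ and the first part of \eqref{eq:H2}. The second part is Bernstein's inequality for the number of edges.
\end{proof}

For $d\gg\log n$, we have $\EE\|W\|\le(2+o(1))\sqrt d$ by \cite[Theorem 3.2]{BBK}. We also have $\PP\{\|W\|>\EE\|W\|+t\}\le2e^{-ct^2}$; see \cite{AKV} and \cite[(2.4)]{BBK}. Hence, for each fixed $z>2$,
\begin{equation}\label{eq:norm}
\PP\{\|W\|>z\sqrt d\}\le e^{-cd}.
\end{equation}
For the rest of this section we assume $(\log n)^2\ll d\ll n$. In particular,
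\[
\ell\to\infty,\qquad\ell\ll\sqrt d,\qquad d\ell\ll\sqrt{nd}\ll n .
\]

\begin{lemma}\label{lem:res}
Fix $z>2$ and $\varsigma\in\{\pm1\}$. Let $W'=W_{V^c,V^c}$ for a deterministic set $V$ of size $o(n)$. Put $\mathsf G=(z-\varsigma W'/\sqrt d)^{-1}$ on the event $\mathcal N=\{\|W'\|\le\frac{2+z}2\sqrt d\}$, and $\mathsf G=0$ otherwise. Then $\|\EE\mathsf G-m(z)I\|\to0$, and every deterministic $y$ satisfies
\[
\EE(\one^\top\mathsf Gy)^2\le C\big(\|y\|^2+(\one^\top y)^2\big).
\]
\end{lemma}

\begin{proof}
Fix $k$. By symmetry, $\EE(W'/\sqrt d)^k$ has constant diagonal and constant off-diagonal entries. By Wigner's moment calculation, the diagonal tends to the $k$th moment of the semicircle law.

An off-diagonal entry is a sum over walks between two given distinct vertices that use no edge exactly once. Walks with $j$ edges and $v$ vertices contribute $O(n^{v-2}p^jd^{-k/2})$. If $v\le j$, this is $O(n^{-2})$. If $v=j+1$, the walk is an open walk on a tree, so $k\ge2j+1$ and the contribution is $O(n^{-1}d^{-1/2})$. The off-diagonal part therefore has norm $o(1)$.

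Now approximate $(z-\varsigma t)^{-1}$ by polynomials, uniformly for $|t|\le(2+z)/2$. The event $\mathcal N^c$ is negligible by \eqref{eq:norm}. The first claim follows because $m$ is the Stieltjes transform of the semicircle law.

For the second claim, $\EE[\mathsf G\one\one^\top\mathsf G]$ is positive semidefinite, is invariant under permutations, and has trace $O(n)$. Its eigenvalue is thus $O(n)$ on $\one$ and $O(1)$ on $\one^\perp$.
\end{proof}

The next lemma shows that flat vectors see only the semicircle law, even on very unlikely events. Let $\nu$ denote a sequence with $d\le\nu=O(d\ell)$. For a set $V$, let $E_V\subset\RR^{V^c}$ be the span of $\one_{V^c}$ and the columns of $A_{V^c,V}$.

\begin{lemma}\label{lem:flat}
Fix $z>2$ and $\eps,K>0$. Let $L$ be a sufficiently large constant, and put $\eta^2=\sqrt d/(L\nu)$. With probability at least $1-e^{-K\nu}$,
\begin{equation}\label{eq:flat}
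|2y^\top g+g^\top Wg|\le z\sqrt d\,\|g\|^2+\frac{m(z)}{\sqrt d}\|y\|^2+\eps\sqrt d
\end{equation}
for all $V$ with $|V|\le3\eta^{-2}$, all $y\in E_V$, and all $g\in\RR^{V^c}$ with $\|g\|\le2$ and $\|g\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
We use the inequality of Klein and Rio \cite[Theorem 1.1]{KR}. Let $\Phi$ be the supremum of a countable family of sums $\sum_e\psi_e(\xi_e)$, where the $\xi_e$ are independent. Suppose that the summands are centered and bounded by $B$, and that each sum has variance at most $v$. Then
\[
\PP\{\Phi\ge\EE\Phi+t\}\le\exp\Big(-\frac{t^2}{2v+4B\,\EE\Phi+3Bt}\Big).
\]
By continuity, this applies to the suprema below.

Fix $V$ and condition on the edges meeting $V$. Fix a sign $\varsigma$ and a vector $y\in E_V$ with $\|y\|\le4\sqrt d/m(z)$. Put
\[
b(g)=2\varsigma y^\top g-z\sqrt d\|g\|^2,\qquad\Phi=\sup_g[\varsigma g^\top Wg+b(g)],
\]
where $g$ ranges over the vectors in the statement. We have $\Phi\le y^\top\mathsf Gy/\sqrt d$ on $\mathcal N$, and $\Phi\le Cn$ always. Lemma \ref{lem:res} and \eqref{eq:norm} give $\EE\Phi\le m(z)\|y\|^2/\sqrt d+o(\sqrt d)$.

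Since $|b|\le C\sqrt d$, we can divide the vectors $g$ into a bounded number of classes on which $b$ varies by at most $\eps\sqrt d/8$. Let $\Phi_j$ be the supremum of $\varsigma g^\top Wg$ over the $j$th class, and let $b_j$ be the infimum of $b$ there. Then $\EE\Phi_j+b_j\le\EE\Phi$ and $\EE\Phi_j\le C\sqrt d$. Apply the Klein--Rio inequality to each $\Phi_j$, with $B=2\eta^2$, $v=32p$ and $t=\eps\sqrt d/8$. We obtain
\[
\PP\Big\{\Phi>\frac{m(z)}{\sqrt d}\|y\|^2+\frac\eps2\sqrt d\Big\}\le Ce^{-c\min\{n,\,L\nu\}},
\]
where $c$ does not depend on $L$.

Take a union bound over $V$, over $\varsigma$, and over a $c'\eps\sqrt d$-net of the ball of radius $4\sqrt d/m(z)$ in $E_V$, with $c'$ small. The number of choices is $\exp(O(\eta^{-2}\log n))=e^{o(\nu)}$, because $\log n\ll\sqrt d$. This proves \eqref{eq:flat} for $y$ in that ball. For larger $y$, combine the case $y=0$ with $|2y^\top g|\le4\|y\|\le m(z)\|y\|^2/\sqrt d$.
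\end{proof}

To treat the large coordinates, define for $f\in\RR^V$
\[
Q(V,f)=\|W_{V^c,V}f\|^2-\sum_{u\in V}f_u^2\sum_{v\notin V}W_{uv}^2 .
\]
Since $\sum_vW_{uv}^2\le d_u+np^2$, we have
\begin{equation}\label{eq:Q}
\|W_{V^c,V}f\|^2\le\sum_{u\in V}d_uf_u^2+Q(V,f)+np^2\|f\|^2 .
\end{equation}

\begin{lemma}\label{lem:mgf}
For deterministic $f$ and real $t$,
\[
\EE e^{tf^\top Wf}\le e^{t^2\|f\|^4/(2\ell)}.
\]
For fixed $\delta\in(0,1)$, uniformly over deterministic $V$ and unit vectors $f\in\RR^V$,
\[
\EE e^{(1-\delta)\ell\,Q(V,f)}\le e^{o(d)}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a Bernoulli variable with mean $p$. For small $p$, the Kearns--Saul inequality \cite{KS,BK} gives
\begin{equation}\label{eq:KS}
\EE e^{t(\xi-p)}\le\exp\Big(\frac{(1-2p)t^2}{4\log((1-p)/p)}\Big)\le e^{t^2/(4\ell)}.
\end{equation}
The first claim follows, since $\sum_{i<j}(2f_if_j)^2\le2\|f\|^4$.

The variable $Q(V,f)$ is a sum of $n-|V|$ independent copies of
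\[
Z=Y^2-\sum_uf_u^2(\xi_u-p)^2,\qquad Y=\sum_uf_u(\xi_u-p),
\]
where the $\xi_u$ are independent copies of $\xi$. We have $\EE Z=0$ and $\EE Z^2\le2p^2$. Put $\theta=(1-\delta)\ell$. In view of $e^t\le1+t+t^2e^{t_+}$, it suffices to prove
\[
\EE Z^2e^{\theta Z_+}\le p^{1+\delta-o(1)}.
\]
The event $Z\le1$ contributes at most $2p^2e^\theta=2p^{1+\delta}$. By \eqref{eq:KS}, $\PP\{Y^2>t\}\le2e^{-\ell t}$. Since $Z\le Y^2$, the event $Z>K:=\lceil3/\delta\rceil$ contributes $O(p^2)$.

It remains to consider $1<Z\le K$, where $Y^2\le K+1$. Let $B=\{u:|f_u|>\ell^{-2}\}$, so that $|B|\le\ell^4$. By Bernstein's inequality,
\[
\Big|\sum_{u\notin B}f_u(\xi_u-p)\Big|\le\ell^{-1/2}
\]
outside an event of probability $2e^{-\ell^{3/2}/2}$, whose contribution is $O(p^2)$. When this bound holds, put $J=\{u\in B:\xi_u=1\}$. Then $Y=\sum_Jf_u+o(1)$, and
\[
Z\le\Big(\sum_Jf_u\Big)^2-\sum_Jf_u^2+o(1)\le(|J|-1)_++o(1).
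\]
Thus $|J|\ge2$, and the remaining contribution is at most
\[
K^2\sum_{j\ge2}(\ell^4p)^je^{\theta(j-1+o(1))}=p^{1+\delta-o(1)}.\qedhere
\]
\end{proof}

\subsection{Reduction to a small set of vertices}

Let $z>2$ be an auxiliary level. Until the end of the proof of Theorem \ref{thm:main}, we write
\[
\kappa=\kappa(z),\qquad\kappa'=\frac{\kappa d}{d+\tau}.
\]
Given $S$, call $(V,f)$ a \emph{witness at level $z$} if $V\supset S$, $f\in\RR^V$, $\|f\|_*>0$, and
\[
z\sqrt d\,\|f\|_*^2\le|f^\top Mf|+\frac{m(z)}{\sqrt d}\|M_{V^c,V}f\|^2 .
\]
After multiplication by $\sqrt d/m(z)$, this inequality reads
\begin{equation}\label{eq:wit}
\kappa'\sum_{u\in V}(d_u+\tau)f_u^2\le\sqrt{(\kappa-1)d}\,|f^\top Mf|+\|M_{V^c,V}f\|^2 .
\end{equation}
The next two propositions pass between witnesses and the event $X>x$.

\begin{proposition}\label{prop:up}
Fix $2<z<x$, $K>0$ and a sufficiently small $\eps>0$. Take $S=S_\eps$ and $d\le\nu=O(d\ell)$. There is a constant $L$ such that the following holds outside an event of probability $e^{-K\nu}$. We have $\Sigma\le L\nu$, and if $X>x$, there is a witness at level $z$ with $|V|\le L\nu/\sqrt d$.
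\end{proposition}

\begin{proof}
Apply Lemmas \ref{lem:deg} and \ref{lem:flat}. Outside an event of the stated probability, $\Sigma=O(\nu)$, and \eqref{eq:H1}, \eqref{eq:H2} and \eqref{eq:flat} hold. If $X>x$, Lemma \ref{lem:lin}(a) provides $F$ with $\|F\|_*\le1$ and $|F^\top MF|\ge(x-C\eps)\sqrt d$.

Put $V=S\cup\{i:|F_i|>\eta\}$, $f=F_V$, $g=F_{V^c}$ and $y=M_{V^c,V}f$. Then $|V|\le O(\nu/d)+2\eta^{-2}\le3\eta^{-2}$. Also $y\in E_V$ and $\|g\|^2\le1-\|f\|_*^2+2\eps$. Since $F^\top MF=f^\top Mf+2y^\top g+g^\top Wg$, inequality \eqref{eq:flat} gives
\[
(x-z-C\eps)\sqrt d+z\sqrt d\,\|f\|_*^2\le|f^\top Mf|+\frac{m(z)}{\sqrt d}\|y\|^2 .
\]
The first term is positive for small $\eps$. The right side vanishes when $\|f\|_*=0$. Hence $(V,f)$ is a witness.
\end{proof}

\begin{proposition}\label{prop:low}
Fix $z>x>2$. Let $V$ be a deterministic set of size $O(\sqrt d)$. Let $\mathcal E$ be an event determined by the edges meeting $V$, with $\PP(\mathcal E)\ge e^{-O(d\ell)}$. Suppose that on $\mathcal E$ a deterministic vector $f$ makes $(V,f)$ a witness at level $z$, and that one of the following holds on $\mathcal E$.
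\begin{enumerate}
\item[(a)] $S=V$, $|V|=O(1)$, and the degrees in $V$ are $O(d)$.
\item[(b)] $S=\emptyset$, the degrees in $V$ are $(1+o(1))d$, and the vector $y=M_{V^c,V}f/\|f\|_*$ satisfies $\|y\|=O(\sqrt d)$ and $\one^\top y=o(\sqrt{nd})$.
\end{enumerate}
Then $\PP\{X>x\}\ge c\,\PP(\mathcal E)$. If $\tau=0$ and $f^\top Mf<0$ on $\mathcal E$, the same bound holds for the event $\sqrt d(\|\LL(A)\|-1)>x$.
\end{proposition}

\begin{proof}
Condition on the edges meeting $V$, assume $\mathcal E$, and normalize so that $\|f\|_*=1$. Put $y=M_{V^c,V}f$. In case (a), $\|y\|^2\le|V|\sum d_uf_u^2=O(d)$, and $y$ has $O(d)$ nonzero coordinates. So the bounds on $y$ in (b) hold in both cases.

Choose $\varsigma$ with $\varsigma f^\top Mf\ge0$, fix $z_1\in(x,z)$, and form $\mathsf G$ at level $z_1$. The variable $y^\top\mathsf Gy$ is at most $C\|y\|^2$, and its mean is $(m(z_1)+o(1))\|y\|^2$. As $m(z_1)>m(z)$, we have $y^\top\mathsf Gy\ge m(z)\|y\|^2$ with conditional probability at least $c$. Three further events have conditional probability tending to one: $\mathcal N$ holds, all degrees outside $V$ are $(1+o(1))d$, and $\one^\top\mathsf Gy=o(\sqrt{nd})$. The last follows from Lemma \ref{lem:res}. Assume that all four events occur.

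Put $g_0=\varsigma\mathsf Gy/\sqrt d$. Then $\|g_0\|=O(1)$, and
\[
2\varsigma y^\top g_0+\varsigma g_0^\top Wg_0=y^\top\mathsf Gy/\sqrt d+z_1\sqrt d\,\|g_0\|^2 .
\]
Both $\one^\top g_0$ and $\one^\top f_T$ are $o(\sqrt n)$. We can therefore subtract a multiple of $\one_{V^c}$ from $g_0$ to get $g$ with $\|g-g_0\|=o(1)$, such that $F=f+g$ satisfies $\one^\top F_T=0$. The witness inequality gives
\[
\varsigma F^\top MF\ge z\sqrt d+z_1\sqrt d\,\|g\|^2-o(\sqrt d)\ge(z_1-o(1))\sqrt d\,\|F\|_*^2 .
\]
Condition \eqref{eq:H1} holds for every fixed $\eps$. Condition \eqref{eq:H2} fails with probability at most $e^{-cn}=o(\PP(\mathcal E))$. Lemma \ref{lem:lin}(b), with small $\eps$, now proves the first claim.

For the second claim take $\varsigma=-1$. Then $F^\top AF=F^\top MF-p\|F_T\|^2\le F^\top MF$, and we evaluate the quadratic form of $\LL(A)$ at $D_0^{1/2}F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\

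\medskip
\noindent\textbf{Five examples.}
Take $z>x$. Examples 1, 2, 3 and 5 fall under Proposition \ref{prop:low}(a), and Example 4 falls under (b). By Stirling's formula, a vertex has $\theta d+O(1)$ neighbors outside a given bounded set with probability $e^{-dh(\theta)+o(d)}$.

\smallskip
\emph{1. A pendant vertex.} Let $\tau\to\tau_0<\infty$ and $0<\theta<1/(\kappa(1+\tau_0))$. Take $V=\{1,2\}$. Require that $2$ be the only neighbor of $1$, and that $d_2=\lfloor\theta d\rfloor$. This has probability $e^{-d(1+h(\theta))+o(d)}$. Put $f=(-t\sqrt d,1)$, where $t=\sqrt{\kappa-1}/(\kappa(1+\tau_0))$. After division by $d$, the two sides of \eqref{eq:wit} tend to $\kappa((1+\tau_0)t^2+\theta)$ and $2t\sqrt{\kappa-1}+\theta$. The first is smaller by the choice of $\theta$. Note that $f^\top Mf<0$.

\smallskip
\emph{2. An isolated clique.} Let $\tau/\sqrt d\to s\in[0,\infty)$, and fix an integer $k>1+zs$. A given set $V$ of size $k$ is a complete component with probability $e^{-kd+o(d)}$. For $f=\one_V$, inequality \eqref{eq:wit} reads $\kappa'(k-1+\tau)\le(k-1)\sqrt{(\kappa-1)d}$. It holds because $z=\kappa/\sqrt{\kappa-1}$.

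\smallskip
\emph{3. Twins.} Fix an integer $k>\kappa$ and a set $V$ of size $k$. Put $j=\lfloor\kappa'\tau/(k-\kappa')\rfloor+1=O(d)$. Require that all vertices of $V$ have the same neighborhood, consisting of $j$ vertices outside $V$. For $f=\one_V$, inequality \eqref{eq:wit} reads $\kappa'(j+\tau)\le kj$, which holds. The probability is at least
\[
\binom{n-k}jp^{kj}(1-p)^{kn}\ge\exp\Big(-(1+o(1))\Big[kd+\frac{k-1}{k-\kappa'}\,\kappa'\tau\ell\Big]\Big).
\]

\emph{4. A planted clique.} Let $\tau$ be arbitrary. Fix $a>\sqrt{\kappa-1}$, and take $|V|=\lceil a\sqrt d\rceil$ and $f=\one_V/\sqrt{|V|}$. The set $V$ is a clique with probability $e^{-(1+o(1))a^2d\ell/2}$. Independently of this, the coordinates of $y=W_{V^c,V}f$ are independent and centered, with variance $p(1-p)$ and fourth moment $O(p)$. So, with conditional probability tending to one, $\|y\|^2\sim d$, $\one^\top y=o(\sqrt{nd})$, and the degrees in $V$ are $(1+o(1))d$. Include these properties in $\mathcal E$. The two sides of \eqref{eq:wit} are then asymptotic to $\kappa d$ and $(a\sqrt{\kappa-1}+1)d$, so it holds.

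\smallskip
\emph{5. A hub.} Let $\tau/d\to\gamma>\kappa-1$, and fix $\theta>\kappa\gamma/(1+\gamma-\kappa)$. Take $V=\{1\}$ and require $d_1=\lceil\theta d\rceil$. This has probability $e^{-dh(\theta)+o(d)}$. Inequality \eqref{eq:wit} reads $\kappa'(d_1+\tau)\le d_1$, and it holds.

\smallskip
Now optimize the parameters and let $z\downarrow x$. For (i), use Example 1, or Example 2 with $k=2$ if $\tau_0=\infty$. For (ii), use Examples 2 and 3. For (iii), use Example 3. For (iv), use Example 4, and Example 3 with $k$ large. For (v), use Example 5. In each case, $R$ is at most $1+o(1)$ times the stated value.

For the reverse bounds, take $z<x$ close to $x$, a small $\eps$, and $S=S_\eps$. At the end we let $\eps\downarrow0$ and $z\uparrow x$. Under the hypotheses, the stated values are continuous at $x$. We will use
\begin{equation}\label{eq:MW}
\|M-W\|^2\le4np^2|S|\le8p\Sigma .
\end{equation}

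\medskip
\noindent\textbf{Bounding the probability in case (iv).}
Take $z$ so close to $x$ that $\liminf\kappa'>1$. Apply Proposition \ref{prop:up} with $\nu=\tau\ell$ and $K=\kappa+1$. Let $(V,f)$ be the witness, normalized so that $\|f\|=1$. Put
\[
H=V\setminus S,\qquad\beta=\|f_H\|^2,\qquad c_0=\kappa'\tau,\qquad c_1=(\kappa-1)d,
\]
and
\[
\Gamma=\kappa'\tau+(\kappa'-1)d\beta=(1-\beta)c_0+\beta c_1 .
\]
Note that $\tau+d\beta=O(\Gamma)$.

We have $|S|=O(\tau\ell/d)$ and $|V|=O(\tau\ell/\sqrt d)$. Hence $\sqrt d\,|S|=o(\tau)$. Since $\tau=O(d)$ and $d\gg\ell^4$, we also have $|S||V|=o(\tau)$. Therefore
\[
\sqrt d\,|f^\top Mf-f_H^\top Wf_H|\le\sqrt d\,\big(|S|+2\sqrt{|S||V|\beta}\big)=o(\Gamma).
\]
Both $p\Sigma$ and $np^2$ are $o(\tau)$. By \eqref{eq:Q} and \eqref{eq:MW},
\[
\|M_{V^c,V}f\|^2\le(1+\eps)\Big(\sum_ud_uf_u^2+Q(V,f)\Big)+o(\tau).
\]
Insert these estimates in \eqref{eq:wit}, and use $\sum d_uf_u^2\ge(1-\eps)d\beta$. We obtain
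\begin{equation}\label{eq:iv}
(1-C\eps)\Gamma\le\sqrt{c_1}\,|f_H^\top Wf_H|+Q(V,f).
\end{equation}

For deterministic $V,H,f$, the two terms on the right are independent. Apply Markov's inequality with parameter $(1-\eps)\ell$, together with Lemma \ref{lem:mgf}. The probability of \eqref{eq:iv} is at most
\[
2\exp\big(-\ell\,[(1-C\eps)\Gamma-c_1\beta^2/2]+o(d)\big).
\]
Since $\beta^2\le\beta$, the bracket is at least $(1-2C\eps)\min\{c_0,c_1/2\}$.

Both sides of \eqref{eq:iv} are $O(n^2)$-Lipschitz in $f$, so we may restrict $f$ to an $n^{-4}$-net of the sphere. The number of triples $(V,H,f)$ is then $\exp(O(\nu\log n/\sqrt d))=e^{o(\nu)}$. A union bound proves (iv).

\medskip
\noindent\textbf{Three estimates at speed $d$.}
In the remaining cases, apply Proposition \ref{prop:up} with $\nu=d$, and with $K$ larger than the stated value of $R/d$. Then $|S|\le L$, all degrees are at most $Ld$, and $|V|\le L\sqrt d$. Outside an event of probability $e^{-cd\sqrt\ell}$, we also have
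\begin{align}
\|W_{U,U}\|^2&\le8\big(|U|+d/\sqrt\ell\big)&&\text{whenever }|U|\le d,\label{eq:A}\\
Q(U,f)&\le2d\,\|f\|^2/\sqrt\ell&&\text{whenever }|U|\le L\sqrt d,\ f\in\RR^U.\label{eq:B}
\end{align}
Indeed, Lemma \ref{lem:mgf} and a $1/4$-net give $\PP\{\|W_{U,U}\|>t\}\le2\cdot9^{|U|}e^{-\ell t^2/8}$. Since $\binom nk9^k\le e^{k\ell+Cd}$ for $k\le d$, this proves \eqref{eq:A}. For \eqref{eq:B}, use Lemma \ref{lem:mgf} with $\delta=1/2$ and the same $n^{-4}$-nets as above.

For the third estimate, define
\[
\ex(U)=\sum_{v\notin U}(\deg_U(v)-1)_+,\qquad\mathcal C(U)=\sum_{u\in U}h(d_u/d)+\frac\ell d\ex(U).
\]
We claim that, for each fixed $I>0$,
\begin{equation}\label{eq:C}
\PP\Big\{\exists U:\ |U|\le L,\ \max_{u\in U}d_u\le Ld,\ \mathcal C(U)\ge I\Big\}\le e^{-Id+o(d)}.
\end{equation}
Fix $U$, real numbers $\lambda_u$, and $\delta\in(0,1)$. A vertex outside $U$ has $j\ge2$ neighbors in $U$ with probability $O(p^j)$. By independence,
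\[
\EE\exp\Big(\sum_{u\in U}\lambda_ud_u+(1-\delta)\ell\ex(U)\Big)\le C\Big(1+p\sum_{u\in U}(e^{\lambda_u}-1)+O(p^{1+\delta})\Big)^{n-|U|}.
\]
On $[0,L]$, the function $h(t)$ is within $\delta$ of the maximum of finitely many functions $\lambda t-e^\lambda+1$. Apply Markov's inequality for each choice of the $\lambda_u$ from this finite list, and sum over the $e^{o(d)}$ sets $U$. Letting $\delta\downarrow0$ proves \eqref{eq:C}.

\medskip
\noindent\textbf{Simplifying the witness.}
What remains is deterministic. Consider any sequence of graphs, with $n\to\infty$, that satisfy $\Sigma\le Ld$, \eqref{eq:A} and \eqref{eq:B}, and that have witnesses with $|V|\le L\sqrt d$ and $\|f\|_*=1$. We will find a subsequence and sets $U\subset S$ with $\liminf\mathcal C(U)\ge I$, where $I$ tends to the stated value of $R/d$ as $\eps\downarrow0$ and $z\uparrow x$. This implies that, for every $\delta>0$ and large $n$, every such graph has a set $U\subset S$ with $\mathcal C(U)\ge I-\delta$. Then \eqref{eq:C} completes the proof.

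Relabel the vertices and pass to a subsequence on which $S$ is a fixed set and $d_u/d$ converges for each $u\in S$. In cases (i)--(iii), let $S_0=\{u\in S:d_u/d\to0\}$. In case (v), let $S_0=\emptyset$. Write
\[
V_1=V\setminus S_0,\qquad f_0=f_{S_0},\qquad f_1=f_{V_1},\qquad y_i=M_{V^c,V}f_i\quad(i=0,1).
\]
On $V_1$ we have $d_u+\tau\ge c(d+\tau)$, so $\|f_1\|=O(1)$. By \eqref{eq:MW}, $\|M-W\|=o(\sqrt d)$. Thus \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:Q} give
\begin{equation}\label{eq:f1}
f_1^\top Mf_1=o(\sqrt d),\qquad\|y_1\|^2\le P_1+o(d),\qquad\text{where }P_1=\sum_{v\in V_1}d_vf_v^2 .
\end{equation}

In case (v), inequality \eqref{eq:wit} becomes $\kappa'\sum(d_u+\tau)f_u^2\le\sum d_uf_u^2+o(d)$, and its left side equals $\kappa d$. Hence some $u\in V$ satisfies $d_u\ge(1-o(1))\kappa'(d_u+\tau)$. This means
\[
\frac{d_u}d\ge\frac{\kappa\gamma}{1+\gamma-\kappa}-o(1).
\]
The fraction on the right is at least $\kappa>2$, so $u\in S$. Taking $U=\{u\}$ proves (v).

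In cases (i)--(iii) we have $\tau=o(d)$ and $\kappa'\to\kappa$. Put
\[
P_0=\sum_{u\in S_0}(d_u+\tau)f_u^2,\qquad b=Af_0 .
\]
Then $P_0+P_1\sim d$ and $\|b\|^2\le|S_0|P_0$. The vector $y_0=b_{V^c}$ is supported on a set $U_0$ of size $o(d)$. Applying \eqref{eq:A} to $U_0\cup V$ gives $\|(y_1)_{U_0}\|=o(\sqrt d)$, and so $y_0^\top y_1=o(d)$. From \eqref{eq:wit} and \eqref{eq:f1} we get
\[
(\kappa-o(1))P_0+(\kappa-1-o(1))P_1\le\sqrt{(\kappa-1)d}\,\Big(|f_0^\top Af_0|+2\sum_{v\in V_1}|f_vb_v|\Big)+\sum_{v\notin V}b_v^2 .
\]
In particular, $P_0>0$. For $v\in V_1$, completing the square gives
\[
2\sqrt{(\kappa-1)d}\,|f_vb_v|-(\kappa-1-o(1))d_vf_v^2\le(1+o(1))\frac d{d_v}b_v^2 .
\]
Outside $S$ we have $d/d_v\le1/(1-\eps)$. Put $\tilde\kappa=(1-2\eps)\kappa$, which exceeds $2$ for small $\eps$. For large $n$, we conclude that
\begin{equation}\label{eq:local}
\tilde\kappa P_0\le\sqrt{(\kappa-1)d}\,|f_0^\top Af_0|+\sum_{v\in S\setminus S_0}\frac d{d_v}b_v^2+\sum_{v\notin S}b_v^2 .
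\end{equation}
Let $k=|S_0|\ge1$. Since $h(0)=1$,
\begin{equation}\label{eq:cost}
\mathcal C(S_0)=k+\frac\ell d\ex(S_0)+o(1).
\end{equation}

\medskip
\noindent\textbf{Bounded $\tau$.}
Suppose $\tau\to\tau_0<\infty$. If $k\ge2$, then \eqref{eq:cost} suffices, because $h\le1$ on $[0,1]$. So let $S_0=\{u\}$. Put $w_v=d/d_v$ for $v\in S\setminus S_0$, and $w_v=1$ for $v\notin S$. Inequality \eqref{eq:local} says that $d_u\ge1$ and
\[
\sum_{v\sim u}(w_v-\tilde\kappa)\ge\tilde\kappa\tau .
\]
Hence $J=\{v\sim u:w_v\ge\tilde\kappa\}$ is a nonempty subset of $S$, and $\sum_J(w_v-\tilde\kappa)\ge\tilde\kappa\tau$.

The function $h(1/w)=1-(1+\log w)/w$ is positive, increasing and concave for $w\ge2$. Therefore $t\mapsto h(1/(\tilde\kappa+t))$ is increasing and subadditive on $[0,\infty)$. It follows that
\[
\mathcal C(\{u\}\cup J)\ge1-o(1)+\sum_{v\in J}h(1/w_v)\ge1+h\Big(\frac1{\tilde\kappa(1+\tau_0)}\Big)-o(1).
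\]
This proves (i) for $\tau_0<\infty$.

\medskip
\noindent\textbf{Unbounded $\tau$.}
Suppose $\tau\to\infty$. The sum over $S\setminus S_0$ in \eqref{eq:local} is $O(\|f_0\|^2)$, and $|f_0^\top Af_0|\le(k-1)\|f_0\|^2$. Put $\rho=(k-\tilde\kappa)/(k-1)$ if $k>\tilde\kappa$, and $\rho=0$ otherwise. If $v\notin S$ has $j\ge1$ neighbors in $S_0$, the Cauchy--Schwarz inequality gives
\[
b_v^2-\tilde\kappa\sum_{u\in S_0,\,u\sim v}f_u^2\le(j-\tilde\kappa)_+\|f_0\|^2\le\rho\,(j-1)\|f_0\|^2 .
\]
Sum over $v$, insert the result in \eqref{eq:local}, and divide by $\|f_0\|^2$. We obtain
\[
(\tilde\kappa-o(1))\tau\le(k-1)\sqrt{(\kappa-1)d}+\rho\ex(S_0).
\]
This forces $k\ge2$, which completes (i) by \eqref{eq:cost}. In case (ii), it forces $k>\tilde\kappa$ or $k-1\ge(1-2\eps)zs$. In case (iii) we have $\sqrt d=o(\tau)$, so it forces $k>\tilde\kappa$ and
\[
\frac\ell d\ex(S_0)\ge\sigma\tilde\kappa\,\frac{k-1}{k-\tilde\kappa}-o(1).
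\]
In both cases \eqref{eq:cost} gives the required bound. \qed

\medskip
From now on $\kappa=\kappa(x)$ again. The theorem identifies the most reliable amount of regularization.

\begin{corollary}\label{cor:opt}
Let $(\log n)^4\ll d\ll n$. For every sequence $\tau$ and every $x>2$,
\[
\limsup\frac R{d\ell}\le\frac{\kappa-1}2 .
\]
If $\tau\sim d$, then $R/(d\ell)\to(\kappa-1)/2$ for every $x>2$. If $\tau/d\to\gamma\in[0,\infty]\setminus\{1\}$, the inequality is strict for some $x>2$.
\end{corollary}

\begin{remark}
For community detection, \cite{LLV} takes $\tau$ to be the average degree, while \cite{CHL} takes twice that value. In $G(n,p)$ with $\tau=2d$ and $2<x<3/\sqrt2$, Theorem \ref{thm:main}(v) gives $R\asymp d$. With $\tau=d$, the exponent at the same level $x$ is larger by a factor of order $\log(1/p)$.
\end{remark}

\begin{proof}
The inequality follows from Example 4, and the limit for $\tau\sim d$ is case (iv). If $\gamma>1$, choose $\kappa<1+\gamma$ and use (v). If $\gamma<1$, choose $\kappa$ with $(\kappa-1)/(\kappa+1)>\gamma$. Example 3 then gives
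\[
\limsup\frac R{d\ell}\le\frac{\kappa\gamma}{1+\gamma}<\frac{\kappa-1}2 .\qedhere
\]
\end{proof}

\section{Uniform tail exponents for the Laplacian matrix}

In this section $p$ ranges over $[p_0,1]$, and the same $\tau=\tau_n$ is used for every $p$. We put $d_0=(n-1)p_0$ and $\ell_0=\log(1/p_0)$, and we assume $(\log n)^2\ll d_0\ll n$. The letter $d$ still denotes $(n-1)p$.

\subsection{Uniform exponents for the regularized Laplacian matrix}

We first need a rough bound that is valid up to $p=1$.

\begin{lemma}\label{lem:rough}
For fixed $z>2$, we have $\PP\{X_p>z\}\le e^{-cd}$, uniformly in $p\in[p_0,1]$ and $\tau\ge0$.
\end{lemma}

\begin{proof}
Fix a small $\eps$. By Lemma \ref{lem:deg} and \eqref{eq:norm}, outside an event of probability $e^{-cd}$, the set $S_\eps$ is empty, \eqref{eq:H2} holds, and $\|W\|\le(2+\eps)\sqrt d$. Lemma \ref{lem:lin}(a) then gives $X_p\le2+C\eps$.
\end{proof}

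\begin{remark}\label{rem:typical}
If $p\to0$, the semicircle law shows that the second largest eigenvalue of $W$ is at least $(2-o(1))\sqrt d$ with probability tending to one. Apply Lemma \ref{lem:lin}(b) to a vector orthogonal to $\one$ in the span of the top two eigenvectors. Together with Lemma \ref{lem:rough}, this gives $X_p\to2$ in probability.
\end{remark}

\begin{lemma}\label{lem:grid}
For fixed $2<z<x$,
\[
\PP\Big\{\sup_{p\in[p_0,1]}X_p>x\Big\}\le3n^3\sup_{p\in[p_0,1]}\PP\{X_p>z\}.
\]
\end{lemma}

\begin{proof}
Divide $[p_0,1]$ into $n^3$ equal intervals, and let $[q,q']$ be one of them. A calculation gives
\begin{equation}\label{eq:mean}
\LL(\EE A_\tau)=\Big(1+\frac p{d+\tau}\Big)\Big(I-\frac{\one\one^\top}n\Big).
\end{equation}
Also, $(d+\tau)/\sqrt d$ varies by a factor $1+o(1)$ on $[q,q']$. So if a given graph has $X_p>x$ for some $p\in[q,q']$, the same graph has $X_q>z$.

A given graph with $j$ edges occurs during $[q,q']$ with probability at most $(q')^j(1-q)^{\binom n2-j}$. This is at most $(q'/q)^{n^2}\le3$ times its probability at time $q$. Sum over the graphs and the intervals.
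\end{proof}

\begin{theorem}\label{thm:unif}
Let $(\log n)^2\ll d_0\ll n$, fix $x>2$, and put
\[
R^*=-\log\PP\Big\{\sup_{p\in[p_0,1]}X_p>x\Big\}.
\]
\begin{enumerate}
\item[(a)] If $\tau\to\tau_0\in[0,\infty]$ and $\tau\ll\sqrt{d_0}$, then
\[
R^*\sim d_0\Big[1+h\Big(\frac1{\kappa(1+\tau_0)}\Big)\Big].
\]
\item[(b)] If $\tau/\sqrt{d_0}\to s\in(0,\infty)$ and $\kappa$ is not an integer, then
\[
R^*\sim d_0\min\Big\{\lceil\kappa\rceil,\ \min_{k\in\mathbb N,\ k\ge2}k\max\Big(1,\frac{x^2s^2}{(k-1)^2}\Big)\Big\}.
\]
\item[(c)] If $\tau\sim d_0$ and $d_0\gg(\log n)^4$, then $R^*\sim\frac{\kappa-1}2d_0\ell_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (a) and (c), uniformity does not change the exponent. In (b) it can. If $1<xs<\sqrt{3/2}$, the exponent at time $p_0$ is $3d_0$, while the uniform exponent is $2x^2s^2d_0<3d_0$. An isolated edge is harmless at time $p_0$, but it creates an outlier if it survives until the bulk of the spectrum has contracted enough.
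\end{remark}

\begin{proof}
\textbf{Examples.} In (a) and (c), apply Theorem \ref{thm:main} at $p=p_0$. In (b), use Example 3 at $p_0$ with $k=\lceil\kappa\rceil$, or Example 2 at $up_0$ with $u>\max\{1,x^2s^2/(k-1)^2\}$. Their exponents are $\lceil\kappa\rceil d_0$ and $kud_0$.

\smallskip
\noindent\textbf{Bounding the probability.} Fix $z\in(2,x)$. By Lemma \ref{lem:grid}, it suffices to bound $\PP\{X_p>z\}$ along an arbitrary sequence $p\in[p_0,1]$, and then let $z\uparrow x$. We may assume that $p/p_0\to u\in[1,\infty]$.

In (a) and (b), Lemma \ref{lem:rough} disposes of $u=\infty$. For $u<\infty$, part (a) follows from Theorem \ref{thm:main}(i). For (b), decrease $z$ slightly, if necessary, to avoid the excluded integer values. Theorem \ref{thm:main}(ii) gives the exponent
\[
ud_0\min\{\lceil\kappa(z)\rceil,\ k\},\qquad k=1+\lceil zs/\sqrt u\rceil .
\]
Since $u\ge\max\{1,z^2s^2/(k-1)^2\}$, the required bound follows.

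In (c), Lemma \ref{lem:rough} disposes of sequences with $d\gg d_0\ell_0$. Otherwise we may assume $d=O(d_0\ell_0)$, so that $p\to0$ and $\ell\sim\ell_0$. Along a subsequence, case (iii) or case (iv) of Theorem \ref{thm:main} applies, with $\gamma\le1$ in the latter. In case (iii) the exponent is at least $(1-o(1))\kappa(z)\tau\ell$. In case (iv) it is at least $(1-o(1))(\kappa(z)-1)d_0\ell_0/2$. Both bounds suffice.
\end{proof}

\subsection{The norm of the Laplacian matrix around 1}

We finish with the optimal failure probability for the second bound in Theorem \ref{thm:CHL}, at the scale $d^{-1/2}$.

\begin{theorem}\label{thm:norm}
Let $(\log n)^2\ll np_0\ll n$, and fix $x>2$. Then
\[
\lim_{n\to\infty}\frac{-1}{np_0}\log\PP\Big\{\sup_{p\in[p_0,1]}\sqrt{np}\,\big|\|\LL(A_p)\|-1\big|>x\Big\}=2-\frac{1+\log\kappa}{\kappa}.
\]
\end{theorem}

\begin{proof}
Take $\tau=0$. The matrix $\LL(A_p)$ is positive semidefinite with trace $n$, so its norm is at least $1$. By \eqref{eq:mean}, $\|\LL(\EE A_p)\|=1+1/(n-1)$. The triangle inequality therefore gives
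\[
0\le\sqrt d\,(\|\LL(A_p)\|-1)\le X_p+o(1),
\]
uniformly in $p$. Theorem \ref{thm:unif}(a) bounds the probability from above. Example 1 at time $p_0$, with the last statement of Proposition \ref{prop:low}, bounds it from below. Both exponents equal $1+h(1/\kappa)=2-(1+\log\kappa)/\kappa$, which is continuous in $x$. This continuity also allows us to replace $d$ by $np$.
\end{proof}

\end{document}
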